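\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Lap}{Lap}

\title{Private learning of unbounded Gaussians in polynomial time\\ without logarithmic overhead}
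\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time $(\eps,\delta)$-differentially private algorithm that learns an arbitrary Gaussian in $\R^d$ to total variation distance $\alpha$, with probability $1-\beta$, from
\[
O\big(d^2/\alpha^2+d^2/(\alpha\eps)\big)
\]
samples. The only condition is $\alpha\beta\eps\delta\ge\exp(-d^{c_0})$ for an absolute constant $c_0>0$. The bound hides no logarithmic factor and matches the known lower bounds up to a constant. Earlier efficient algorithms, from Ashtiani and Liaw to Hopkins, Kamath, Majid, and Narayanan, multiply $d^2$ by polylogarithmic factors.

We also show that, in high dimension and with $n\gg d^2/\eps^2$ samples, the private estimate is within $o(d/\sqrt n)$ of the empirical Gaussian. Privacy then does not affect even the leading constant of the error. The main tool is a way to run a non-log-concave exponential mechanism privately by testing its curvature along a single Langevin trajectory.
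\end{abstract}

\section{Introduction}

The sample mean and sample covariance of $O(d^2/\alpha^2)$ points determine a $d$-dimensional Gaussian up to total variation (TV) distance $\alpha$, and this is optimal up to a constant \cite{DMR}. We study how many more points are needed if the learner must be $(\eps,\delta)$-differentially private (DP) \cite{DMNS}, must run in polynomial time, and is given no bounds on the parameters.

Karwa and Vadhan \cite{KV} treated the univariate problem. In high dimension, the efficient algorithm of Kamath, Li, Singhal, and Ullman \cite{KLSU} needs a bound on the condition number. Aden-Ali, Ashtiani, and Kamath \cite{AAK} removed this assumption at the expense of efficiency. The first efficient algorithms for unbounded Gaussians appeared in \cite{AL,KMSSU,KMV}. The best of these bounds, due to Ashtiani and Liaw \cite{AL}, is
\[
\widetilde O\left(\frac{d^2}{\alpha^2}+\frac{d^2\sqrt{\ln(1/\delta)}}{\alpha\eps}+\frac{d\ln(1/\delta)}{\alpha\eps}\right).
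\]
Hopkins, Kamath, Majid, and Narayanan \cite{HKMN} improved it, for failure probability $\beta$, to
\begin{equation}\label{eq:hkmn}
\widetilde O\left(\frac{d^2+\ln^2(1/\beta)}{\alpha^2}+\frac{d^2+\ln(1/\beta)}{\alpha\eps}+\frac{\ln(1/\delta)}{\eps}\right).
\end{equation}
To our knowledge this is still the best bound for a polynomial time algorithm. The lower bound is $\Omega(d^2/\alpha^2+d^2/(\alpha\eps))$ \cite{DMR,KMS,PH}, which leaves a polylogarithmic gap in the leading terms.

There is reason to suspect that such a gap is inherent. A private algorithm with extremely small $\delta$ and $\beta$ is automatically robust \cite{GH}, and statistical query lower bounds indicate that efficient robust estimators for Gaussians must lose a power of $\ln(1/\alpha)$ \cite{DKS}. We therefore ask:

\begin{quote}
For the usual ranges of $\delta$ and $\beta$, can a polynomial time\footnote{That is, polynomial in $d$, $1/\alpha$, $1/\eps$, $\ln(1/\delta)$ and $\ln(1/\beta)$. We count operations on real numbers, including elementary functions and draws of uniform and Gaussian variables.} private algorithm learn unbounded Gaussians with the optimal number of samples, up to a constant factor?
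\end{quote}

\subsection{Main Results}

The answer is yes. All logarithmic factors can be moved into an additive term that does not depend on the dimension.

\begin{theorem}[Informal]\label{thm:inf1}
There is a polynomial time $(\eps,\delta)$-DP algorithm that learns any Gaussian over $\R^d$, possibly singular, to TV distance $\alpha$ with probability $1-\beta$ from
\[
O\left(\frac{d^2+\ln(1/\beta)}{\alpha^2}+\frac{d^2+\operatorname{polylog}(1/(\alpha\beta\eps\delta))}{\alpha\eps}\right)
\]
samples. For $\alpha\beta\eps\delta\ge\exp(-d^{c_0})$ this is $O(d^2/\alpha^2+d^2/(\alpha\eps))$.
\end{theorem}

See Theorem~\ref{thm:main} for the formal statement. Both terms of the last bound are necessary. The first is needed without privacy \cite{DMR}. For the second, Portella and Harvey \cite[Theorem 1.1]{PH} prove that mean squared Frobenius error $\alpha^2$, on covariance matrices with eigenvalues in $[0.09,10]$, requires $n=\Omega(d^2/(\alpha\eps))$ when $\delta\le1/(3n\ln(en))$ and $2^{-d}\le\alpha\le\sqrt d/15$. For small $\alpha$ and $\beta\le\alpha^2/d$, projecting the output of a TV learner onto these matrices gives mean squared error $O(\alpha^2)$.

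We derive Theorem~\ref{thm:inf1} from a sharper result, stated formally as Theorem~\ref{thm:sharp}. It compares the private estimate with the \emph{empirical Gaussian}, whose parameters are the sample mean and sample covariance.

\begin{theorem}[Informal]
Fix $\xi>0$. Let $d$ be large, $n\ge C_\xi d^2/\eps$ and $\ln(n/\delta)\le d^{c_0}$. Given $n$ samples from any non-singular Gaussian, a polynomial time $(\eps,\delta)$-DP algorithm outputs a Gaussian whose TV distance from the empirical Gaussian is, with high probability, at most
\[
\xi\,\frac d{\sqrt n}+C_\xi\,\frac{d^2}{\eps n}.
\]
\end{theorem}

The empirical Gaussian has error $\Theta(d/\sqrt n)$. Privacy therefore costs a factor $1+o(1)$ in the error once $n\eps^2/d^2\to\infty$. By the lower bound above, the threshold $d^2/\eps^2$ cannot be lowered.

The exponent $c_0$ in our proof is very small, and the algorithms are not meant to be practical. Outside the range $\alpha\beta\eps\delta\ge\exp(-d^{c_0})$, the bound \eqref{eq:hkmn} can be better than ours. We make no claim of robustness.

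\subsection{Techniques}

After preconditioning, the task is to release a sum of vectors $g_1,\dots,g_n$ of norm at most one, in dimension $D\approx d^2/2$. The Gaussian mechanism outputs $u$ with density proportional to $\exp(-\|u\|^2/2+\gamma\sum_i\ip{g_i}u)$. It loses a factor $\sqrt{\ln(1/\delta)}$ because $\ip{g_i}u$ is unbounded. We use instead the exponential mechanism \cite{MT} with density proportional to
\begin{equation}\label{eq:target}
\exp\Big(-\|u\|^2/2+\gamma\sum_i\sin\ip{g_i}u\Big).
\end{equation}
It is $O(\gamma)$-DP and loses only a constant factor in accuracy. The difficulty is to sample from it. For Gaussian data it is strongly log-concave on the relevant ball, but we do not know how to certify this. For worst-case data a Markov chain need not mix, and the privacy of \eqref{eq:target} does not then pass directly to the chain.

Our algorithm runs the Langevin diffusion and privately tests the curvature \emph{only along one trajectory}. The test uses a \emph{curvature monitor}, a computable function that controls the Hessian and varies slowly with both $u$ and the data. By Gaussian concentration, if one trajectory passes, then all but a tiny fraction of trajectories see good curvature. The diffusion then forgets typical starting points, even if it never finds some modes of \eqref{eq:target}. A short argument from reversibility shows that this is enough for privacy.

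Most of the work is in building the monitor. The top eigenvalue of the Hessian is too sensitive to single data points. We first make the $g_i$ nearly orthogonal with a stable filter. We then cap each point's contribution in the variational formula for the eigenvalue, and add an entropy term that keeps the maximization concave. When $\gamma$ is polynomially small in $d$, the monitor also tracks higher derivatives through sum-of-squares relaxations.

This mechanism needs a starting point within constant Frobenius distance of the covariance. A separate log-concave mechanism supplies one from $O(d^2/\eps)$ samples.

\subsection{Discussion of the closest results}

Zare Moayedi, Yassaee, Halvachi, and Najafi \cite{ZYHN} introduced an exponential mechanism with a Gaussian base measure and clipped inner products, and applied it in rounds to covariance estimation. The density \eqref{eq:target} is a smooth variant of theirs. Their main results concern sample complexity rather than running time, and they hold up to logarithmic factors. What we add is a private polynomial time sampler, and an analysis in which the nonlinearity acts at a constant scale.

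The algorithm of \cite{HKMN} passes through efficient robust estimation and so inherits its logarithmic loss. Chen, Ding, Majid, and McKelvie \cite{CDMM} obtain the optimal constant on the non-private term for mean estimation, with logarithmic factors in the privacy term. Brown, Hopkins, and Smith \cite{BHS} give a fast learner that keeps the factor $\sqrt{\ln(1/\delta)}$ of \cite{AL}. We use their spectral norm estimator as our preconditioner.

\subsection{More on related work}

Our tests follow the Propose-Test-Release pattern \cite{DL}, and refining an estimate in rounds is familiar from \cite{KLSU,BDKU}. Langevin diffusion is studied as a private mechanism in \cite{GTU}. The view that an unmixed chain resembles its target locally is developed in \cite{LMRRW}. The stability of greedy matchings was used for privacy in \cite{BGM}. Our coarse estimator maximizes a Catoni-type estimate \cite{Cat} over directions, in the spirit of the score in \cite{HKM}. We also use the diffusion simulation method of \cite{BPR} and the Cauchy--Schwarz argument for random tensors from \cite{HSS}.

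\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. A bar denotes a sample average. The letter $C$ denotes absolute constants that may change between occurrences.

We identify the symmetric $d\times d$ matrices, under the Frobenius inner product, with $\R^D$ for $D=d(d+1)/2$. Let $\cW=\{\Sigma: I/2\preceq\Sigma\preceq2I\}$. A \emph{density matrix} is a positive semi-definite matrix of trace one.

\subsection{Probability Facts}

The first fact follows from Pinsker's inequality; see \cite[Section 2.1]{AL}.

\begin{fact}\label{f:tv}
If $\Sigma_1\succeq I/3$, then $\dtv(\cN(\mu_1,\Sigma_1),\cN(\mu_2,\Sigma_2))\le C(\|\mu_1-\mu_2\|+\|\Sigma_1-\Sigma_2\|_F)$.
\end{fact}

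\begin{fact}[Hypercontractivity; see \cite{Bog}]\label{f:hyp}
A polynomial $f$ of degree $k$ in a Gaussian vector satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$. In particular, if $k\le4$ then $\Pr[|f|>t\|f\|_2]\le Ce^{-\sqrt t/C}$.
\end{fact}

\begin{fact}\label{f:emp}
Let $K\ge1$, and let $z_1,\dots,z_n\in\R^D$ be i.i.d.\ with $\|\ip{z_i}a\|_{\psi_1}\le K$ for all unit vectors $a$.
\begin{enumerate}[label=(\alph*)]
\item With probability $1-e^{-x}$, $\|\bar z-\E z_1\|\le CK\big(\sqrt{(D+x)/n}+(D+x)/n\big)$.
\item Suppose that $D\le n\le e^{\sqrt D}$, and that $\max_i\|z_i\|\le K\sqrt D$ with probability $1-e^{-\sqrt D}$. Then with probability $1-2e^{-\sqrt D/C}$, $\|\sum_i(z_iz_i^\top-\E z_iz_i^\top)\|\le CK^2\sqrt{nD}$.
\end{enumerate}
\end{fact}

Part (a) is Bernstein's inequality on a net of the sphere. Part (b) is \cite[Theorem 1]{ALPT}. It needs no centering, since multiplying $z_i$ by a random sign does not change $z_iz_i^\top$.

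\begin{fact}[\cite{LV}]\label{f:lc}
Let $f$ be convex and $b$-Lipschitz on a given ball of radius $r$ in $\R^D$. The density proportional to $e^{-f}$ on this ball can be sampled to TV error $\eta$ using $\poly(D,br,\ln(1/\eta))$ operations and evaluations of $f$ to polynomially many bits.
\end{fact}

\subsection{Differential Privacy}

Two datasets are \emph{neighbours} if they differ in one entry. A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(X)\in A]\le e^\eps\Pr[\mathcal M(X')\in A]+\delta$ for all neighbours $X,X'$ and all events $A$. Running adaptively chosen $(\eps,\delta)$-DP mechanisms on disjoint parts of a dataset is $(\eps,\delta)$-DP. We use the following known tools.

\begin{theorem}\label{thm:known}
Let $\eps,\delta,\beta\in(0,1)$ and $\ell=\ln(3nd/(\eps\delta\beta))$. Each task below has a polynomial time $(\eps,\delta)$-DP algorithm that succeeds with probability $1-\beta$ on $n$ samples from $\cN(\mu,\Sigma)$.
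\begin{enumerate}[label=(\alph*)]
\item If $n\ge Cd\ell/\eps$, output the affine support of the distribution \cite[Sections 4 and 5.1]{AL}.
\item If $\Sigma\succ0$ and $n\ge Cd^{3/2}\ell^C/\eps$, output $A$ with $A\Sigma A^\top\in\cW$ \cite{BHS}.
\item If $\Sigma\in\cW$ and $n\ge Cd\ell^C/\eps$, output the sample mean up to error $Cd\ell^C/(\eps n)$. If also $\mu=0$, output the empirical second moment matrix up to Frobenius error $Cd^2\ell^C/(\eps n)$.
\end{enumerate}
\end{theorem}

Part (c) is the standard combination of coordinatewise range estimation \cite{KV}, clipping, and the Gaussian mechanism.

\section{A framework for non-log-concave exponential mechanisms}\label{sec:frame}

\subsection{Stable potentials and curvature monitors}

\begin{definition}[Stable potential]
A family of smooth functions $V_X:\R^D\to\R$, indexed by datasets, is \emph{$(\sigma,L)$-stable} if the following hold at every point. The quantities $|V_X|$, $\|\nabla V_X\|$ and $\|\nabla^2V_X\|$ are at most $L$. For neighbours $X,X'$, both $|V_X-V_{X'}|$ and $\|\nabla V_X-\nabla V_{X'}\|$ are at most $\sigma$.
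\end{definition}

\begin{definition}[Curvature monitor]
A \emph{monitor of range $R$} for such a family consists of functions $\Gamma_X:\R^D\to[0,1]$ with three properties.
\begin{enumerate}[label=(M\arabic*)]
\item \textbf{Soundness.} If $\Gamma_X(u)<1$, then $\nabla^2V_X(u)\preceq I/2$.
\item \textbf{Slow variation.} $\Gamma_X$ is $(1/R)$-Lipschitz.
\item \textbf{Low sensitivity.} $|\Gamma_X-\Gamma_{X'}|\le\sigma/R$ for neighbours $X,X'$.
\end{enumerate}
\end{definition}

\subsection{The Monitored Langevin Mechanism}

Let $W$ be a standard Brownian motion in $\R^D$. The \emph{$X$-diffusion} is the solution of
\begin{equation}\label{eq:sde}
dU_t=(-U_t+\nabla V_X(U_t))\,dt+\sqrt2\,dW_t,
\end{equation}
started at $U_0=0$ unless stated otherwise. Define the random variable $F_X=\max_{t\le2R}\Gamma_X(U_t)$.

\begin{algo}[Monitored Langevin mechanism]\label{alg:lang}\leavevmode
\begin{enumerate}
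\item Simulate the $X$-diffusion, and compute an estimate $\widehat F$ of $F_X$ with error at most $\sigma/R$.
\item If $\widehat F+\Lap(5/R)>1/4$, return $\perp$.
\item Simulate an independent $X$-diffusion and return $U_R$.
\end{enumerate}
\end{algo}

The simulation method and the proof of the next lemma are in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:frame}
Let $0<\sigma,\delta\le1\le L$. Let $V$ be $(\sigma,L)$-stable, with a monitor of range $R\ge C\ln(2DL/(\sigma\delta))$. Then Algorithm~\ref{alg:lang} has an implementation with the following properties.
\begin{enumerate}
\item \textbf{Privacy.} It is $(3\sigma,\delta)$-DP.
\item \textbf{Utility.} Its output is within TV distance $\Pr[F_X>1/8]+e^{-\Omega(R)}$ of $U_R$.
\item \textbf{Time.} It uses $\poly(D,L,R,1/\sigma)$ operations, evaluations of $V_X$ and its first two derivatives, and evaluations of $\Gamma_X$ to accuracy $\sigma/(2R)$.
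\end{enumerate}
\end{lemma}

\section{Learning the covariance matrix to constant accuracy}\label{sec:coarse}

Fix a sufficiently small absolute constant $c\le10^{-5}$. Until Subsection~\ref{sec:full}, and in Appendix~\ref{app:cov}, we assume that $\eps,\delta\in(0,1)$, that $d$ is sufficiently large, and that
\[
\ell:=\ln(nd/\delta)\le2d^c.
\]
\emph{With high probability} (w.h.p.) means with failure probability $\exp(-\Omega(d^{1/1000}))$. This is preserved by a union bound over $\poly(n)$ events.

\subsection{Making the data incoherent}

Put $\kappa=D^{-2/5}$. A list $g_1,\dots,g_n\in\R^D$ is \emph{incoherent} if $\|g_i\|\le1$ and $|\ip{g_i}{g_j}|\le\kappa$ for all $i\ne j$.

The \emph{filter} first replaces every vector of norm greater than one by zero. It then scans the pairs $i<j$ in lexicographic order, and deletes both $i$ and $j$ if neither has been deleted and $|\ip{g_i}{g_j}|>\kappa$. Deleted vectors are replaced by zero.

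\begin{lemma}\label{lem:filter}
The filter outputs an incoherent list, and it leaves an incoherent input unchanged. Changing one input vector changes at most three output vectors.
\end{lemma}
\begin{proof}
Only the last assertion needs proof. Suppose input $i$ changes. Compare the scan with a reference scan in which $i$ is deleted at the outset. The reference scan does not depend on $g_i$.

We claim that the two sets of undeleted indices always differ in exactly one element. Suppose they are $J$ and $J\cup\{j\}$. If the two scans treat the next pair in the same way, the claim persists. Otherwise that pair is $\{j,k\}$ with $k\in J$, and only the scan with the larger set deletes it. The sets then become $J$ and $J\setminus\{k\}$.

So the survivors for the two inputs differ in at most two indices. The outputs agree outside these indices and $i$.
\end{proof}

A \emph{$k$-form} is a function $Q(g)=\ip{g^{\otimes k}}{Ag^{\otimes k}}$ with $A\succeq0$ and $\tr A\le1$. We call $k$ its order.

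\begin{lemma}\label{lem:forms}
Let $g_1,\dots,g_n$ be incoherent. Suppose $|m_i|\le Q(g_i)$ for all $i$, where $Q$ is a convex combination of forms of order at least $k$. Then $\sum_{i\in J}|m_i|\le1+|J|\kappa^k$ for every $J\subseteq[n]$. If $|m_i|\ge2\kappa^k$ for all $i\in J$, then
\[
\sum_{i\in J}|m_i|\le2\qquad\text{and}\qquad\Big\|\sum_{i\in J}g_i^{\otimes p}(g_i^{\otimes p})^\top\Big\|\le2\quad\text{for all }p\ge k.
\]
\end{lemma}
\begin{proof}
By Gershgorin's theorem, the Gram matrix of $(g_i^{\otimes p})_{i\in J}$ has norm at most $1+|J|\kappa^p$. This gives the first assertion. Under the extra hypothesis, $2|J|\kappa^k\le1+|J|\kappa^k$. Hence $|J|\kappa^k\le1$, and both remaining bounds follow.
\end{proof}

We will pair each sample $x_i\sim\cN(0,\Sigma)$ with a synthetic sample $y_i\sim\cN(0,\Sigma_0)$, where $\Sigma_0$ is public. For a constant $K\ge100$, set
\begin{equation}\label{eq:z}
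z_i=x_ix_i^\top-y_iy_i^\top\in\R^D,\qquad g_i=z_i/(Kd).
\end{equation}
All privacy claims will hold for every fixed value of the $y_i$.

\begin{lemma}\label{lem:data}
Let $\Sigma,\Sigma_0\in\cW$. Then $\|\ip{z_1-\E z_1}a\|_{\psi_1}\le C$ for unit $a$, and $\|\ip{g_1}{g_2}\|_2\le1/d$. With probability $1-e^{-d}$, $\max_i\|z_i\|\le32d$. W.h.p.\ the list $g_1,\dots,g_n$ is incoherent.
\end{lemma}
\begin{proof}
We have $\operatorname{Var}(x_1^\top ax_1)=2\|\Sigma^{1/2}a\Sigma^{1/2}\|_F^2\le8$, so $\operatorname{Cov}(z_1)\preceq16I$. Fact~\ref{f:hyp} gives the $\psi_1$ bound. Next,
\[
\|\ip{z_1}{z_2}\|_2=\|\E z_1z_1^\top\|_F\le16\sqrt D+\|\Sigma-\Sigma_0\|_F^2\le20d.
\]
By the $\chi^2$ tail bound, each of $\|x_i\|^2$ and $\|y_i\|^2$ exceeds $16d$ with probability at most $e^{-2d}$. Finally, $\kappa\ge d^{-4/5}$, so Fact~\ref{f:hyp} gives $\Pr[|\ip{g_1}{g_2}|>\kappa]\le C\exp(-d^{1/10}/C)$. Union bounds complete the proof.
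\end{proof}

\subsection{The coarse estimator}

\begin{theorem}\label{thm:coarse}
There is an absolute constant $r_0\ge1$ such that, for $n\ge100d^2/\eps$, some mechanism has the following properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP and runs in time $\poly(n)$.
\item On $n$ samples from $\cN(0,\Sigma)$ with $\Sigma\in\cW$, w.h.p.\ it outputs $\widehat\Sigma\in\cW$ with $\|\widehat\Sigma-\Sigma\|_F\le r_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Form \eqref{eq:z} with $\Sigma_0=I$ and $K=100$, and filter the $g_i$. Let $h_i=(g_i-\bar g)/3$ and $\lambda_X=\|\sum_ih_ih_i^\top\|$. Since $|\ip{g_i}{\bar g}|$ and $\|\bar g\|^2$ are at most $\kappa+1/n\le2\kappa$, the $h_i$ are incoherent. For Gaussian data, apply Lemma~\ref{lem:data} and Fact~\ref{f:emp}(b) to $z_i-\E z_i$. W.h.p.\ the filter changes nothing and $\lambda_X\le An/d^2$, for an absolute constant $A$.

\paragraph{The test.} Define
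\[
T_X=\max_M\sum_i\min\{h_i^\top Mh_i,\,2\kappa\},
\]
where $M$ ranges over density matrices. This is a concave program, and $\lambda_X-2\le T_X\le\lambda_X$ by Lemma~\ref{lem:forms}. Each summand is a $2\sqrt{2\kappa}$-Lipschitz function of $h_i$. On passing to a neighbour, all but three of the $h_i$ move by at most $2/n$. So $T_X$ has sensitivity at most $4\sqrt{2\kappa}+6\kappa\le6\sqrt\kappa$.

We compute $T_X$ to accuracy $\sqrt\kappa$, add $\Lap(16\sqrt\kappa/\eps)$, and return $\perp$ if the result exceeds $(A+2)n/d^2$. This test is $(\eps/2,0)$-DP. The noise exceeds $n/d^2$ in absolute value with probability at most $e^{-1/\sqrt\kappa}\le\delta/10$, so Gaussian data pass w.h.p. Call $X$ \emph{flat} if $\lambda_X\le(A+4)n/d^2$. A dataset that is not flat passes with probability at most $\delta/10$. If this happens we also return $\perp$.

\paragraph{The score.} Let $w_i=d\,g_i/(30\sqrt{A+4})$ and $\psi=\arctan$. For $\|v\|\le1$, let $t_X(v)$ be the unique root $t$ of
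\begin{equation}\label{eq:root}
\frac1n\sum_i\psi(\ip{w_i}v-t)=0.
\end{equation}
Suppose $X$ is flat, so that the empirical covariance of the $w_i$ is at most $I/100$. At $t=\ip{\bar w}v$, the left side of \eqref{eq:root} is at most $1/10$ in absolute value. Since $\psi'(x)\ge1-x^2$, its slope is at most $-1/2$ within distance $1/2$ of that point. Passing to a neighbour $X'$ changes it by at most $3\pi/n$. Therefore
\begin{equation}\label{eq:tsens}
|t_X(v)-\ip{\bar w}v|\le1/5,\qquad|t_X(v)-t_{X'}(v)|\le6\pi/n.
\end{equation}
Write $\psi_i',\psi_i''$ for the derivatives of $\psi$ at $\ip{w_i}v-t_X(v)$. Implicit differentiation gives
\[
\nabla t_X=\frac{\sum_i\psi_i'w_i}{\sum_i\psi_i'},\qquad
\nabla^2t_X=\frac{\sum_i\psi_i''(w_i-\nabla t_X)(w_i-\nabla t_X)^\top}{\sum_i\psi_i'}.
\]
Here $|\psi_i'|,|\psi_i''|\le1$ and $\sum_i\psi_i'\ge n/2$. Hence $\|\nabla t_X-\bar w\|\le1/5$ and $\|\nabla^2t_X\|\le2(1/100+1/25)<1$. It follows that
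\[
\Psi_X(\theta)=\max_{\|v\|\le1}\big\{\ip v\theta-t_X(v)-\|v\|^2\big\}
\]
is the value of a concave program, and it can be computed to polynomially many bits in polynomial time. The function $\Psi_X$ is convex and $1$-Lipschitz. By \eqref{eq:tsens}, it has sensitivity $6\pi/n$ and satisfies $|\Psi_X(\theta)-\|\theta-\bar w\||\le2$.

\paragraph{The release.} Let $b=\eps n/100\ge D$, and consider the density proportional to $e^{-b\Psi_X}$ on $\R^D$. For flat neighbours, these densities agree up to a factor $e^{12\pi b/n}\le e^{\eps/2}$. The mass outside the ball of radius $12$ about $\bar w$ is at most
\[
e^{4b}\,\frac{e^{-6b}\int e^{-b\|x\|/2}dx}{\int e^{-b\|x\|}dx}=e^{-2b}2^D\le e^{-D}.
\]
So Fact~\ref{f:lc} produces a point $\theta$ of this ball whose law is within TV distance $\delta/10$ of the density. We return the projection of $I+3000\sqrt{A+4}\,\theta$ onto $\cW$.

If both neighbours are flat, privacy follows by composition. Otherwise both pass the test with probability at most $e^{1/2}\delta/10$, and the outputs are within TV distance $\delta$. For Gaussian data, w.h.p.\ the matrix before projection is within distance $C$ of $I+\bar z$. By Fact~\ref{f:emp}(a), $I+\bar z$ is within distance $C$ of $\Sigma$. Projection onto $\cW$ does not increase the error.
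\end{proof}

\section{An optimal algorithm for learning the covariance matrix}\label{sec:cov}

We now use Lemma~\ref{lem:frame} to reduce the error of an estimate $\Sigma_0$ by any constant factor. The parameter $\Lambda$ below is a constant larger than some absolute constant, and $d$ is sufficiently large in terms of $\Lambda$. Constants $C$ do not depend on $\Lambda$.

\begin{algo}[Refinement]\label{alg:ref}
The input is $x_1,\dots,x_n$, a public matrix $\Sigma_0\in\cW$, and a radius $r$ with
\begin{equation}\label{eq:r}
\max\Big\{\frac d{\sqrt n},\ \frac{1000\Lambda^3d^2}{\eps n}\Big\}\le r\le r_0.
\end{equation}
\begin{enumerate}
\item Set $K=\Lambda^2$, $\gamma=\Lambda^3d^2/(nr)$, $\rho=D^{1/2000}$ and $R=\rho/10$.
\item Draw $y_1,\dots,y_n\sim\cN(0,\Sigma_0)$, form the $g_i$ as in \eqref{eq:z}, and filter them.
\item Run Algorithm~\ref{alg:lang} with $V_X(u)=\gamma\sum_i\sin\ip{g_i}u$ and the monitor of Lemma~\ref{lem:mon}.
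\item If it returns $u\ne\perp$, output $\frac1n\sum_iy_iy_i^\top+\frac r{\Lambda d}u$. Otherwise output $\perp$.
\end{enumerate}
\end{algo}

Condition \eqref{eq:r} implies
\begin{equation}\label{eq:gamma}
n\ge d^2,\qquad 1/n\le\gamma\le\eps/1000,\qquad\gamma^2n\le\Lambda^6d^2\le D^2.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:cov}. The first holds for all datasets, and the second concerns Gaussian data.

\begin{lemma}\label{lem:mon}
The potentials in Algorithm~\ref{alg:ref} are $(6\gamma,n)$-stable. They have a monitor of range $R$ that can be evaluated to accuracy $\gamma/R$ in time $\poly(n)$.
\end{lemma}

\begin{lemma}\label{lem:typ}
Let the $x_i$ be i.i.d.\ from $\cN(0,\Sigma)$, where $\Sigma\in\cW$ and $\|\Sigma-\Sigma_0\|_F\le r$. W.h.p.\ the filter changes nothing, and
\[
\|\nabla^2V_X(u)\|\le C/\Lambda\quad\text{and}\quad\Gamma_X(u)\le1/8\qquad\text{for all }\|u\|\le Kd.
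\]
\end{lemma}

\begin{theorem}\label{thm:ref}
Algorithm~\ref{alg:ref} has the following properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP and runs in time $\poly(n)$.
\item Under the hypotheses of Lemma~\ref{lem:typ}, w.h.p.\ its output is within Frobenius distance $Cr/\Lambda$ of $\frac1n\sum_ix_ix_i^\top$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion follows from Lemmas~\ref{lem:frame} and~\ref{lem:mon}, since $18\gamma\le\eps$ and $\ell=o(R)$.

For the second, let $b=\nabla V_X(0)$. W.h.p.\ the conclusion of Lemma~\ref{lem:typ} holds, and then $b=\Lambda d\bar z/r$. By Fact~\ref{f:emp}(a), w.h.p.\ $\|\bar z\|\le r+Cd/\sqrt n\le Cr$, so $\|b\|\le C\Lambda d$. Fix such data. Solving \eqref{eq:sde} gives
\begin{equation}\label{eq:duhamel}
U_t=O_t+\int_0^te^{-(t-s)}\nabla V_X(U_s)\,ds,\qquad O_t=\sqrt2\int_0^te^{-(t-s)}dW_s.
\end{equation}
By Gaussian concentration on each unit time interval, w.h.p.\ $\max_{t\le2R}\|O_t\|\le Cd$.

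While $\|U_s\|\le Kd$, we have $\|\nabla V_X(U_s)-b\|\le(C/\Lambda)\|U_s\|$. Up to time $2R$ or the first exit from this ball, we therefore have $\max\|U_t\|\le Cd+\|b\|+\frac12\max\|U_t\|$. This gives $\max\|U_t\|\le C\Lambda d<Kd$. So the path never exits, $F_X\le1/8$, and
\[
\|U_R-b\|\le Cd+e^{-R}\|b\|+(C/\Lambda)\cdot C\Lambda d\le Cd.
\]
Multiply by $r/(\Lambda d)$ and apply the utility part of Lemma~\ref{lem:frame}.
\end{proof}

\subsection{An optimal algorithm for learning a Gaussian}\label{sec:full}

Let $\bar\mu$ be the sample mean, and let $\bar\Sigma=\frac1{n-1}\sum_i(x_i-\bar\mu)(x_i-\bar\mu)^\top$.

\begin{theorem}\label{thm:sharp}
For every $\xi\in(0,1]$ there is a constant $C_\xi$ such that the following holds. Let $\eps,\delta\in(0,1)$, $d\ge C_\xi$, $n\ge C_\xi d^2/\eps$ and $\ln(nd/\delta)\le d^c$. Then some mechanism has these properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP and runs in time $\poly(n)$.
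\item On $n$ samples from $\cN(\mu,\Sigma)$ with $\Sigma\succ0$, with probability $1-\exp(-d^c)$ its output satisfies
\begin{align*}
\dtv\big(\cN(\widehat\mu,\widehat\Sigma),\cN(\bar\mu,\bar\Sigma)\big)&\le\xi d/\sqrt n+C_\xi d^2/(\eps n),\\
\dtv\big(\cN(\widehat\mu,\widehat\Sigma),\cN(\mu,\Sigma)\big)&\le Cd/\sqrt n+C_\xi d^2/(\eps n).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda$ be a large integer, depending only on $\xi$. The mechanism has four steps, and it stops if any subroutine fails.
\begin{enumerate}
\item Spend $\lceil n/\Lambda\rceil$ samples on Theorem~\ref{thm:known}(b) and (c), half on each, with failure probability $\exp(-d^c)/10$. After a linear change of variables, which preserves TV distances, we have $\Sigma\in\cW$. We also have an estimate $\widehat\mu$. By Fact~\ref{f:emp}(a) in dimension $d$, both $\|\widehat\mu-\mu\|$ and $\|\bar\mu-\mu\|$ are $o(d/\sqrt n+d^2/(\eps n))$ as $d\to\infty$.

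\item Cut the other samples into blocks of size $\Lambda$. To each block apply a fixed $(\Lambda-1)\times\Lambda$ matrix whose rows are orthonormal and sum to zero. This produces i.i.d.\ samples from $\cN(0,\Sigma)$, and each input affects fewer than $\Lambda$ of them. By group privacy, it suffices to run the remaining steps with $\eps'=\eps/\Lambda$ and $\delta'=\delta/(3\Lambda)$.

\item Reserve $\lceil n/\Lambda\rceil$ of the centred samples. Apply Theorem~\ref{thm:coarse} to half of them. On fresh batches from the other half, run Algorithm~\ref{alg:ref} with $r=r_0,r_0/2,r_0/4,\dots$, projecting each output onto $\cW$. In these rounds, use a large absolute constant in place of $\Lambda$.

By Theorem~\ref{thm:ref} and Fact~\ref{f:emp}(a), a batch of size $C(d^2/r^2+d^2/(\eps'r))$ reduces the error from $r$ to $r/2$. The batch sizes grow geometrically. So the reserved samples suffice to obtain $\Sigma_0\in\cW$ with
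\[
\|\Sigma_0-\Sigma\|_F\le r_*:=C\sqrt\Lambda\,\frac d{\sqrt n}+C\Lambda^4\frac{d^2}{\eps n}.
\]

\item Run Algorithm~\ref{alg:ref} with $\Lambda$, $\Sigma_0$ and $r_*$ on the $n'\ge(1-4/\Lambda)n$ remaining centred samples. Condition \eqref{eq:r} holds when $C_\xi$ is large. Let $\widehat\Sigma$ be the output, projected onto the positive semi-definite cone. It is within $Cr_*/\Lambda$ of the empirical second moment matrix $S'$ of these samples.
\end{enumerate}
All batches are disjoint, so the mechanism is $(\eps,\delta)$-DP.

It remains to compare $S'$ with $\bar\Sigma$. The samples of Step 4 are linear combinations of $x_1,\dots,x_n$, and their coefficient vectors are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. Complete these vectors to an orthonormal basis of $\mathbf1^\perp$. Then $(n-1)\bar\Sigma=n'S'+kS''$, where $k=n-1-n'\in[d^2,4n/\Lambda]$ and $S''$ is the empirical second moment matrix of $k$ i.i.d.\ centred samples.

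Apply Fact~\ref{f:emp}(a) in coordinates where the true covariance is $I$; this changes Frobenius norms by at most a factor of two. W.h.p.\ $\|S'-\Sigma\|_F\le Cd/\sqrt n$ and $\|S''-\Sigma\|_F\le Cd/\sqrt k$. Hence
\[
\|\bar\Sigma-S'\|_F=\frac k{n-1}\|S''-S'\|_F\le\frac{Cd}{\sqrt{\Lambda n}},
\qquad
\|\widehat\Sigma-\bar\Sigma\|_F\le\frac{Cd}{\sqrt{\Lambda n}}+\frac{C\Lambda^3d^2}{\eps n}.
\]
Also $\|\bar\Sigma-\Sigma\|_F\le Cd/\sqrt n$, so $\bar\Sigma\succeq I/3$. Take $\Lambda=\lceil C/\xi^2\rceil$ and apply Fact~\ref{f:tv}.
\end{proof}

We can now prove the main theorem. It makes no assumption on the dimension or on the rank of $\Sigma$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ such that, for all $d\ge1$ and $\alpha,\beta,\eps,\delta\in(0,1)$, some mechanism has the following properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP and runs in time $\poly(d,1/\alpha,1/\eps,\ln(1/\delta),\ln(1/\beta))$.
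\item Let $\mu\in\R^d$ and $\Sigma\succeq0$. On
\[
n\ge C_1\left(\frac{d^2+\ln(1/\beta)}{\alpha^2}+\frac{d^2+\ln^{C_1}(e/(\alpha\beta\eps\delta))}{\alpha\eps}\right)
\]
samples from $\cN(\mu,\Sigma)$, with probability $1-\beta$ it outputs a Gaussian within TV distance $\alpha$ of $\cN(\mu,\Sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell_0=\ln(e/(\alpha\beta\eps\delta))$. Theorem~\ref{thm:known}(a) finds the affine support from $O((d^2+\ell_0^2)/\eps)$ samples. Project the other samples onto it. The claimed bound is increasing in $d$, so we may now assume $\Sigma\succ0$.

Suppose first that $d\ge(C\ell_0)^{1/c}$ for a large constant $C$. Apply Theorem~\ref{thm:sharp} with $\xi=1$ to $\Theta(d^2/\alpha^2+d^2/(\alpha\eps))$ samples. Its hypotheses hold, its error is at most $\alpha$, and $\exp(-d^c)\le\beta/2$.

Otherwise $d\le(C\ell_0)^{1/c}$. Apply Theorem~\ref{thm:known}(b) and (c), estimating the covariance from the differences $(x_{2i}-x_{2i-1})/\sqrt2$. By Facts~\ref{f:tv} and~\ref{f:emp}(a), this needs $O((d^2+\ln(1/\beta))/\alpha^2+\ell_0^{O(1)}/(\alpha\eps))$ samples.
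\end{proof}

\appendix

\section{Standard Facts}

Below, $s_i$ and $s_i'$ are independent uniform signs.

\begin{fact}[Gaussian concentration; see {\cite[Section 4.5]{Bog}}]\label{f:wiener}
Let $F$ be a bounded measurable functional of a Brownian path $W$. Suppose $|F(W+\int_0^\cdot h)-F(W)|\le a\|h\|_{L^2}$ for all $W$ and $h$. Then $\Pr[|F-\E F|\ge x]\le2e^{-x^2/(2a^2)}$.
\end{fact}

\begin{fact}[Matrix Khintchine and decoupling; see {\cite[Sections 5.4 and 6.1]{Ver}}]\label{f:kh}
For symmetric $N\times N$ matrices $A_i$ and $A_{ij}$,
\[
\E\Big\|\sum_is_iA_i\Big\|\le C\sqrt{\ln(2N)}\,\Big\|\sum_iA_i^2\Big\|^{1/2},\qquad
\E\Big\|\sum_{i\ne j}s_is_jA_{ij}\Big\|\le4\,\E\Big\|\sum_{i\ne j}s_is_j'A_{ij}\Big\|.
\]
\end{fact}

\begin{fact}[Symmetrization {\cite[Lemma 2.3.7]{VW}}]\label{f:sym}
Let $g_1,\dots,g_n$ be i.i.d., let $f$ range over a class of functions, and let $x>0$ satisfy $x^2\ge8n\sup_f\operatorname{Var}f(g_1)$. Then
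\[
\Pr\Big[\sup_f\Big|\sum_i(f(g_i)-\E f(g_i))\Big|>x\Big]\le4\Pr\Big[\sup_f\Big|\sum_is_if(g_i)\Big|>x/4\Big].
\]
\end{fact}

\section{Missing proofs from Section~\ref{sec:frame}}\label{app:frame}

We prove Lemma~\ref{lem:frame}. In this appendix, \emph{polynomial} means $\poly(D,L,R,1/\sigma)$, and \emph{negligible} means at most a polynomial times $e^{-\Omega(R)}$. By the hypothesis on $R$, every negligible quantity below is at most $\delta$ and at most $e^{-\Omega(R)}$.

Let $p_X(u,v)$ be the transition density of the $X$-diffusion over time $R$, and let $q_X=p_X(0,\cdot)$. These densities are positive, and they are reversible with respect to $\pi_X(u)=\exp(-\|u\|^2/2+V_X(u))$; see \cite{BGL}.

\subsection{Simulation}

The integral of $\nabla V_X$ in \eqref{eq:duhamel} has norm at most $L$ and speed at most $2L$. Hence there are polynomials $K_0$ and $1/h$, with $R/h$ an integer, such that except with negligible probability
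\begin{equation}\label{eq:reg}
\|U_t\|\le K_0\quad\text{and}\quad\|U_t-U_{t'}\|\le\sigma/2\qquad\text{for all }t,t'\le2R\text{ with }|t-t'|\le h.
\end{equation}
By (M2), the values of $U$ at multiples of $h$ then determine $F_X$ to accuracy $\sigma/(2R)$. So it suffices to simulate one step of length $h$, from a point $u$ with $\|u\|\le K_0$, to negligible TV error. We follow \cite{BPR}.

Let $Y$ be the Ornstein--Uhlenbeck process started at $u$, that is, the solution of \eqref{eq:sde} with $V_X=0$. By Girsanov's theorem and It\^o's formula, the $X$-diffusion on $[0,h]$ has density
\[
w=\exp\Big(\tfrac12\big(V_X(Y_h)-V_X(u)\big)-\int_0^h\chi(Y_t)\,dt\Big)
\]
with respect to the law of $Y$, where $\chi(y)=\frac12\Delta V_X(y)-\frac12\ip y{\nabla V_X(y)}+\frac14\|\nabla V_X(y)\|^2$.

Let $K_1$ be a polynomial bound for $|\chi|$ on the ball of radius $K_0+1$. Decrease $h$ so that $hK_1\le1$, and so that both processes stay within distance $1/L$ of $u$ except with negligible probability. Define $\widetilde w$ by clipping the first term in the exponent to $[-1,1]$ and clipping $\chi$ to $[-K_1,K_1]$. Then $e^{-2}\le\widetilde w\le e^2$, and under both laws $\widetilde w=w$ except with negligible probability. Rejection sampling with acceptance probability $e^{-3}\widetilde w$ therefore has negligible TV error.

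This acceptance probability is the product of an explicit function of $Y_h$ with values in $[0,1]$ and the factor $\exp(-\int_0^h(\widetilde\chi(Y_t)+K_1)\,dt)$, where $\widetilde\chi$ is the clipped function. That factor is the probability that a unit rate Poisson process on $[0,h]\times[0,2K_1]$ has no point below the graph of $\widetilde\chi(Y_t)+K_1$. Deciding this event needs $Y$ only at the Poisson times. Capping the number of trials and of Poisson points at $O(R)$ adds negligible error.

This proves the time bound. From now on we may treat the simulation as exact.

\subsection{Stability of trajectories}

\begin{claim}\label{cl:track}
Fix the Brownian path, and let $U$ be the $X$-diffusion. Let $U'$ solve \eqref{eq:sde} on $[t_0,2R]$ with an additional drift $f_t$, and put
\[
b_t=e^{-(t-t_0)/2}\|U'_{t_0}-U_{t_0}\|+\int_{t_0}^te^{-(t-s)/2}\|f_s\|\,ds.
\]
If $\max_tb_t<(1-F_X)R$, then $\|U_t'-U_t\|\le b_t$ for all $t$. In every case, $\max_t\Gamma_X(U_t')\le F_X+\max_tb_t/R$.
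\end{claim}
\begin{proof}
By (M2) and (M1), $\nabla^2V_X\preceq I/2$ on the open ball of radius $(1-F_X)R$ about $U_t$. While $U_t'$ is in this ball,
\[
\tfrac d{dt}\|U'_t-U_t\|\le-\tfrac12\|U_t'-U_t\|+\|f_t\|.
\]
Gr\"onwall's inequality and continuity give the first assertion. The second follows from (M2) when $\max_tb_t<(1-F_X)R$, and from $\Gamma_X\le1$ otherwise.
\end{proof}

The diffusion of a neighbour $X'$ has $\|f_t\|\le\sigma$, and so $b_t\le2\sigma$. By (M3) and symmetry,
\begin{equation}\label{eq:Fsens}
|F_X-F_{X'}|\le3\sigma/R\qquad\text{for every Brownian path.}
\end{equation}
Adding $\int_0^\cdot k$ to the Brownian path gives $f_t=\sqrt2k_t$ and $b_t\le\sqrt2\|k\|_{L^2}$. By Fact~\ref{f:wiener},
\begin{equation}\label{eq:Fconc}
\Pr\big[|F_X-\E F_X|\ge1/16\big]\le2e^{-R^2/1024}.
\end{equation}
Call $X$ \emph{calm} if $\E F_X\le3/8$.

\begin{claim}\label{cl:forget}
Let $X$ be calm, let $X'$ be a neighbour, and let $a,b\in\{X,X'\}$. Then $\int q_a(u)\|p_b(u,\cdot)-q_b\|_1\,du$ is negligible.
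\end{claim}
\begin{proof}
We start with a crude bound. Let $Z$ be the $b$-diffusion from $x$. The process $Z_t+(1-t)(y-x)$ starts at $y$ and agrees with $Z$ at time $1$. It solves the same equation with an additional drift of norm at most $(L+2)\|x-y\|$. By Girsanov's theorem and Pinsker's inequality, the time-one laws of the $b$-diffusions from $x$ and $y$ are within TV distance $(L+2)\|x-y\|$.

Now drive the $X$-diffusion $U$ and the $a$-diffusion $Y$ by the same Brownian motion. By \eqref{eq:reg} and \eqref{eq:Fconc}, outside an event of negligible probability we have $F_X\le1/2$ and $\|Y_t-Y_{t-h}\|\le1$ for all $t\in\{h,2h,\dots,R\}$. Fix such a $t$. At time $t$, start two $b$-diffusions, from $Y_t$ and from $Y_{t-h}$, and drive both by the rest of the same Brownian motion.

On the good event, Claim~\ref{cl:track} shows that $Y$ stays within distance $2$ of $U$. A second application shows that both new diffusions stay within distance $5$ of $U$. On these balls $\Gamma_b\le1/2+6/R<1$, so $\nabla^2V_b\preceq I/2$. The two diffusions therefore approach each other at rate $1/2$, and at time $t+R-1$ they are at most $e^{-(R-1)/2}$ apart.

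By the Markov property and the crude bound, $\E\|p_b(Y_t,\cdot)-p_b(Y_{t-h},\cdot)\|_1$ is negligible. Sum over the $R/h$ values of $t$, and use $Y_0=0$ and $Y_R\sim q_a$.
\end{proof}

\subsection{From forgetting to privacy}

The next claim does not assume that $q_b$ is close to the stationary law.

\begin{claim}\label{cl:rev}
For $b\in\{0,1\}$, let $p_b$ be a transition density with $\pi_b(u)p_b(u,v)=\pi_b(v)p_b(v,u)$, where $|\ln(\pi_0/\pi_1)|\le\sigma$. Let $q_0,q_1$ be positive probability densities with $\int q_a(u)\|p_b(u,\cdot)-q_b\|_1du\le\eta$ for all $a,b$. Then for every measurable set $A$,
\[
q_0(A)\le e^{2\sigma}q_1(A)+(5+e^{2\sigma})\eta.
\]
\end{claim}
\begin{proof}
Reversibility gives
\begin{equation}\label{eq:cycle}
p_0(u,v)\,p_1(v,u)\le e^{2\sigma}p_1(u,v)\,p_0(v,u).
\end{equation}
Draw $u\sim q_1$ and $v\sim q_0$ independently. By hypothesis, each of the following has mean at most $\eta$:
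\begin{gather*}
E_1=\frac{|p_0(u,v)-q_0(v)|}{q_0(v)},\qquad E_2=\frac{|p_1(v,u)-q_1(u)|}{q_1(u)},\\
E_3=\frac{|p_1(u,v)-q_1(v)|}{q_0(v)},\qquad E_4=\frac{|p_0(v,u)-q_0(u)|}{q_1(u)}.
\end{gather*}
Divide \eqref{eq:cycle} by $q_1(u)q_0(v)$ and take square roots. Since $\sqrt{xy}\ge\min\{x,y\}$,
\[
1-E_1-E_2\le e^\sigma\Big(\frac{q_1(v)}{q_0(v)}+E_3\Big)^{1/2}\Big(\frac{q_0(u)}{q_1(u)}+E_4\Big)^{1/2}.
\]
Let $\bar E_j$ be the conditional mean of $E_j$ given $v$. Average over $u$ by Cauchy--Schwarz, using $\E[q_0(u)/q_1(u)]=1$. This gives
\[
e^{2\sigma}\Big(\frac{q_1(v)}{q_0(v)}+\bar E_3\Big)\ge\frac{(1-\bar E_1-\bar E_2)_+^2}{1+\bar E_4}\ge1-2\bar E_1-2\bar E_2-\bar E_4.
\]
Integrate over $v\in A$ against $q_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
For utility, note that if $F_X\le1/8$, the test fails with negligible probability.

For privacy, let $X,X'$ be neighbours, and let $a_X$ be the probability that $X$ passes the test. By \eqref{eq:Fsens}, the two values of $\widehat F$ can be coupled to differ by at most $5\sigma/R$, except with negligible probability. So $a_X\le e^\sigma a_{X'}$ and $1-a_X\le e^\sigma(1-a_{X'})$, up to negligible additive terms. The output lies in a set $A$ with probability
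\[
(1-a_X)\mathbf 1[\perp\in A]+a_X\,q_X(A\setminus\{\perp\}).
\]
If $X$ is not calm, then $a_X$ is negligible by \eqref{eq:Fconc}. If $X$ is calm, Claims~\ref{cl:forget} and~\ref{cl:rev} give $q_X\le e^{2\sigma}q_{X'}$ on every set, up to a negligible term. In both cases the displayed probability is at most $e^{3\sigma}$ times its value for $X'$, plus a negligible term.
\end{proof}

\section{Missing proofs from Section~\ref{sec:cov}}\label{app:cov}

Throughout, $\theta_{i,p}(u)=\gamma\sin^{(p)}\ip{g_i}u$, where $\sin^{(p)}$ is the $p$th derivative, and $B=\|\sum_ig_ig_i^\top\|$. Thus $|\theta_{i,p}|\le\gamma$ and $\nabla^2V_X(u)=\sum_i\theta_{i,2}(u)g_ig_i^\top$. Recall that $\kappa=D^{-2/5}$ and $\rho=D^{1/2000}$.

\subsection{Proof of Lemma~\ref{lem:mon}}

By Lemma~\ref{lem:filter}, the $g_i$ are incoherent, and at most three of them change on passing to a neighbour. Stability follows. We must construct a sound monitor that is $(10/\rho)$-Lipschitz and has sensitivity at most $60\gamma/\rho$.

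\paragraph{A stable substitute for the top eigenvalue.}
Define $\varphi_2$ on $[0,\infty)$ by $\varphi_2(0)=0$ and
\[
\varphi_2'(m)=\begin{cases}1&m\le2\kappa,\\ \frac5{\ln D}\ln\frac{2\sqrt\kappa}m&2\kappa\le m\le2\sqrt\kappa,\\0&m\ge2\sqrt\kappa.\end{cases}
\]
This derivative is continuous, and $0\le\varphi_2(m)\le\min\{m,2\sqrt\kappa\}$. For a density matrix $M$ write $m_i=g_i^\top Mg_i$, and let
\[
G_2(u)=\max_M\Big\{\sum_i\theta_{i,2}(u)\varphi_2(m_i)-\frac{10\gamma}{\ln D}\tr(M\ln M)\Big\}.
\]
Lemma~\ref{lem:forms} gives $\sum_i|m_i-\varphi_2(m_i)|\le2$. The entropy term lies in $[0,10\gamma]$. So
\begin{equation}\label{eq:G2}
-2\gamma\le G_2(u)-\lambda_{\max}(\nabla^2V_X(u))\le12\gamma.
\end{equation}
The feasible set does not depend on the data, so $G_2$ has sensitivity at most $12\gamma\sqrt\kappa$.

\begin{claim}
The objective defining $G_2(u)$ is concave in $M$.
\end{claim}
\begin{proof}
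The argument is the classical bound on the Fisher information of a measurement \cite{BC}. Let $M\succ0$ have eigenvalues $\lambda_a$, and let $\Delta$ be a symmetric direction. In the eigenbasis of $M$ set $E_{ab}=2\Delta_{ab}/(\lambda_a+\lambda_b)$, so that $\Delta=(ME+EM)/2$. The logarithmic mean is at most the arithmetic mean, so the second derivative of $\tr(M\ln M)$ in direction $\Delta$ is
\[
\sum_{a,b}\Delta_{ab}^2\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}\ge\sum_{a,b}\frac{2\Delta_{ab}^2}{\lambda_a+\lambda_b}=\tr(EME).
\]
By Cauchy--Schwarz, $(g_i^\top\Delta g_i)^2=(g_i^\top MEg_i)^2\le m_i\,g_i^\top EMEg_i$. Let $J=\{i:m_i\ge2\kappa\}$. By Lemma~\ref{lem:forms}, the second derivative of the sum over $i$ is at most
\[
\frac{5\gamma}{\ln D}\sum_{i\in J}\frac{(g_i^\top\Delta g_i)^2}{m_i}\le\frac{5\gamma}{\ln D}\Big\|\sum_{i\in J}g_ig_i^\top\Big\|\tr(EME)\le\frac{10\gamma}{\ln D}\tr(EME).
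\]
Along a segment of positive definite matrices the objective is $C^1$ and piecewise $C^2$, so it is concave there. Continuity extends this to the boundary.
\end{proof}

Hence the ellipsoid method computes $G_2$ in polynomial time. In both cases below, $\Gamma_X(u)<1$ implies $G_2(u)<1/4$, so (M1) follows from \eqref{eq:G2}.

\paragraph{Case 1: $\gamma>D^{-1/12}$.} Define
\[
\Gamma_X=\min\big\{1,\ \max\{4G_2,\ \gamma^2B/\rho\}\big\}.
\]
Since $B$ has sensitivity at most $3$, (M3) holds. If $B\ge\rho/\gamma^2$, then $\Gamma_X$ is constant. Otherwise, fix $M$. The derivative of the objective with respect to $u$, in a unit direction $v$, is at most
\[
\gamma\sum_i|\ip{g_i}v|\,\varphi_2(m_i)\le\gamma\sqrt B\sqrt{2\sqrt\kappa\,B}\le\sqrt2\,\rho\,D^{1/12-1/10}\le1/\rho
\]
in absolute value. This gives (M2).

\paragraph{Case 2: $\gamma\le D^{-1/12}$.}
Let $P$ be the least even integer with $P\ge4$ and $n\kappa^{P/2}\le1$. Then $D^P\le D^2n^5$. By \eqref{eq:gamma}, $n\le D^2/\gamma^2\le\gamma^{-26}$, and so $D^P\le\gamma^{-154}$. Therefore
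\begin{equation}\label{eq:P}
\gamma\le\rho^{-4P},\qquad P\ln D=O(\ell),\qquad(PD)^{O(P)}=\poly(n).
\end{equation}

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $4P$ in $a_1,\dots,a_{P+1}\in\R^D$ such that, whenever the degrees permit,
\[
\pE1=1,\qquad\pE f^2\ge0,\qquad\pE\prod_j\|a_j\|^{2k_j}\le1.
\]
It obeys the Cauchy--Schwarz inequality. For $k\le2P$, the function $g\mapsto\pE(\ip g{a_{j_1}}\cdots\ip g{a_{j_k}})^2$ is a $k$-form.

For $2\le p\le P+1$, let $\cK_p$ be the set of all tensors $\pE[a_1\otimes\cdots\otimes a_p]$. It is convex, symmetric about the origin, and contained in the Euclidean unit ball. The set $\cK_2$ contains every density matrix. If $p\le P$, $M\in\cK_p$ and $\|v\|\le1$, then substituting $a_{p+1}=v$ shows that $M\otimes v\in\cK_{p+1}$.

For $M\in\cK_p$ write $m_i=\ip M{g_i^{\otimes p}}$, and let
\[
N_p(u)=\max_{M\in\cK_p}\sum_i\theta_{i,p}(u)\,m_i.
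\]
Split the product defining $m_i$ into two nearly equal halves, and use $\pm xy\le(x^2+y^2)/2$. This shows that Lemma~\ref{lem:forms} applies to $(m_i)$ with $k=\lfloor p/2\rfloor$. In particular,
\begin{equation}\label{eq:top}
N_{P+1}(u)\le\gamma(1+n\kappa^{P/2})\le2\gamma.
\end{equation}

For $3\le p\le P$, let $\varphi_p$ be the odd function whose slope is $1$ on $[0,\rho^{1-p}]$, falls linearly to $0$ on $[\rho^{1-p},2\rho^{1-p}]$, and is $0$ afterwards. Define
\[
G_p(u)=\max_{M\in\cK_p}\Big\{\sum_i\theta_{i,p}(u)\varphi_p(m_i)-\gamma\rho^{p-1}\|M\|^2\Big\}.
\]
Since $\rho^{1-p}\ge2\kappa^{\lfloor p/2\rfloor}$, the second part of Lemma~\ref{lem:forms} applies to $J=\{i:|m_i|\ge\rho^{1-p}\}$. This has two consequences. First, $\sum_i|m_i-\varphi_p(m_i)|\le2$, so
\begin{equation}\label{eq:Gp}
N_p-3\gamma\rho^{p-1}\le G_p\le N_p+2\gamma.
\end{equation}
Second, the sum over $i$ has second derivative at most $\gamma\rho^{p-1}\sum_{i\in J}\ip\Delta{g_i^{\otimes p}}^2\le2\gamma\rho^{p-1}\|\Delta\|^2$ in any direction $\Delta$. So the objective is concave.

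By \eqref{eq:P}, the pseudo-expectations form a spectrahedron of dimension $\poly(n)$. All their moments lie in $[-1,1]$. The uniform distribution on $[-1/D,1/D]^{(P+1)D}$ gives a strictly feasible rational point of polynomial bit length, so the spectrahedron contains a ball of radius $2^{-\poly(n)}$. The ellipsoid method therefore computes $G_p$ in time $\poly(n)$. Define
\[
\Gamma_X=\min\big\{1,\ \max\{0,\ 4G_2,\ \rho G_3,\ \rho^2G_4,\ \dots,\ \rho^{P-2}G_P\}\big\}.
\]
Since $|\varphi_p|\le2\rho^{1-p}$, the term $\rho^{p-2}G_p$ has sensitivity at most $12\gamma/\rho$. This gives (M3).

For (M2), fix $2\le p\le P$ and a feasible $M$. The derivative of the objective of $G_p$ with respect to $u$, in a unit direction $v$, is
\[
\sum_i\theta_{i,p+1}(u)\ip{g_i}v\varphi_p(m_i)\le\sum_i\theta_{i,p+1}(u)\ip{M\otimes v}{g_i^{\otimes(p+1)}}+2\gamma\le N_{p+1}(u)+2\gamma.
\]
On the open set $\{\Gamma_X<1\}$, the bounds \eqref{eq:top}, \eqref{eq:Gp} and \eqref{eq:P} show that this is at most $\rho^{1-p}+5\gamma\rho^p\le2\rho^{1-p}$. So $\Gamma_X$ is locally $(8/\rho)$-Lipschitz on that set. It is continuous and equals $1$ elsewhere, so it is $(8/\rho)$-Lipschitz on $\R^D$. \qed

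\subsection{Proof of Lemma~\ref{lem:typ}}

By Lemma~\ref{lem:data}, w.h.p.\ the filter changes nothing. We may therefore work with the unfiltered i.i.d.\ vectors $g_i=z_i/(Kd)$.

\paragraph{Step 1: odd functions have small mean.}
For $t\in[0,1]$, let $\nu_t$ be the law of $z$ in \eqref{eq:z} when $x$ has covariance $\Sigma_t=\Sigma_0+t(\Sigma-\Sigma_0)\in\cW$. Put $\|f\|_*=\max_t\|f\|_{L^2(\nu_t)}$. Since $r\le r_0$, under every $\nu_t$ we have $\|\ip za\|_{\psi_1}\le C\|a\|$.

The law $\nu_0$ is symmetric. The $t$-derivative of the log-density of $x$ has variance $\frac12\|\Sigma_t^{-1/2}(\Sigma-\Sigma_0)\Sigma_t^{-1/2}\|_F^2\le2r^2$. Differentiating in $t$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:odd}
|\E f(z_1)|\le2r\|f\|_*\qquad\text{for every odd $f$ of polynomial growth.}
\end{equation}

\paragraph{Step 2: the Hessian.}
Choose $\tau=C\ln(en/D)\ge1$ so that $\E(\ip{z_1}a^2-\tau^2)_+\le D/n$ for all $\|a\|\le1$. Let $\phi$ be either $\sin$ or the constant $1$. For $\|w\|,\|a\|\le1$, put
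\[
f_{w,a}(z)=\phi(\ip zw)\min\{\ip za^2,\tau^2\}.
\]
Then $|f_{w,a}-f_{w',a'}|\le HY$, where
\begin{align*}
Y&=|\ip z{w-w'}|+|\ip z{a-a'}|,\\
H&=\min\{\ip za^2,\tau^2\}+\min\{|\ip za|,\tau\}+\min\{|\ip z{a'}|,\tau\}.
\end{align*}
We have $H\le3\tau^2$ and $\|H\|_4\le C$. With $\eta=\|w-w'\|+\|a-a'\|$, it follows that for $k\ge2$,
\[
\E(HY)^k\le(3\tau^2)^{k-2}\|H\|_4^2\|Y\|_{2k}^k\le k!\,(C\eta)^2(C\tau^2\eta)^{k-2}.
\]
By Bernstein's inequality, the centred sum of $f_{w,a}-f_{w',a'}$ over the sample is at most $C\eta(\sqrt{nx}+\tau^2x)$ in absolute value, with probability $1-2e^{-x}$.

Now chain from $f_{0,0}=0$. At level $j\ge1$, use a $2^{-j}$-net of the pairs $(w,a)$, of size $e^{O(jD)}$, and take $x=CjD$. Summing over the levels shows that, with probability $1-e^{-D}$,
\begin{equation}\label{eq:chain}
\sup_{w,a}\Big|\sum_i(f_{w,a}(z_i)-\E f_{w,a}(z_i))\Big|\le C(\sqrt{nD}+\tau^2D)\le C\sqrt{nD}.
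\end{equation}
Combine the case $\phi=1$ with Fact~\ref{f:emp}(b) and the choice of $\tau$. W.h.p.,
\begin{equation}\label{eq:heavy}
\sup_{\|a\|\le1}\sum_i(\ip{z_i}a^2-\tau^2)_+\le Cd\sqrt n\qquad\text{and}\qquad B\le Cn/d^2.
\end{equation}
For $\phi=\sin$, the function $f_{w,a}$ is odd, so its mean is at most $Cr$ in absolute value by \eqref{eq:odd}. Take $w=u/(Kd)$, and use \eqref{eq:chain}, \eqref{eq:heavy} and $d\sqrt n\le nr$. For $\|u\|\le Kd$,
\[
\|\nabla^2V_X(u)\|\le\frac{C\gamma(nr+d\sqrt n)}{K^2d^2}\le\frac C\Lambda.
\]
By \eqref{eq:G2} and $\gamma\le10^{-3}$, we get $4G_2(u)\le1/8$. Also $\gamma^2B/\rho\le C\Lambda^6/\rho\le1/8$. This proves the lemma in Case 1.

\paragraph{Step 3: higher derivatives.}
Assume Case 2. Fix $3\le p\le P$ and put $\lambda=\rho^{-p}$. Write $x\lesssim y$ for $x\le C_\Lambda\ell^{10}y$, where $C_\Lambda$ depends only on $\Lambda$. Note that $C_\Lambda\ell^{10}=o(\rho)$. We will show that w.h.p.
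\begin{equation}\label{eq:goal}
\sup_{\|u\|\le Kd}N_p(u)\lesssim\lambda.
\end{equation}
By \eqref{eq:Gp} this gives $\rho^{p-2}G_p(u)\le1/8$, and a union bound over $p$ finishes the proof. We will use
\begin{equation}\label{eq:params}
\gamma\le\lambda^4,\qquad\gamma\sqrt n\le\Lambda^3d,\qquad\gamma nr=\Lambda^3d^2,\qquad\lambda^{-4}\kappa^p=D^{-0.398p}\le d^{-2}.
\end{equation}

For $M\in\cK_p$, write $m(g)=\ip M{g^{\otimes p}}=\pE[y_1\cdots y_p]$, where now $y_j=\ip g{a_j}$. Two applications of Cauchy--Schwarz and the weighted AM--GM inequality give
\begin{equation}\label{eq:dom}
|m(g)|\le(\pE y_1^2)^{1/2}\,(\pE y_2^2)^{1/4}\,\big(\pE(y_2y_3^2\cdots y_p^2)^2\big)^{1/4}\le\lambda Q_1(g)+\lambda^{-3}Q_k(g).
\end{equation}
Here $Q_1$ is a $1$-form and $Q_k$ is a $k$-form, with $k=2p-3\ge p$.

\emph{The mean.} We have $\|Q_1\|_*\le C/d^2$. Under any $\nu_t$, let $g'$ be an independent copy of $g$. Fact~\ref{f:hyp} and Lemma~\ref{lem:data} give
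\[
\|Q_k\|_2\le\sup_{\|A\|=1}\|\ip A{g^{\otimes k}}\|_4^2\le9^k\big\|\E\,g^{\otimes k}(g^{\otimes k})^\top\big\|_F=9^k\|\ip g{g'}\|_{2k}^k\le\Big(\frac{36k^2}d\Big)^k\le\kappa^k.
\]
Thus $\|m\|_*\le C\lambda/d^2$.

The function $f_{u,M}(g)=\gamma\sin^{(p)}(\ip gu)\,m(g)$ is odd. By \eqref{eq:odd} and \eqref{eq:params}, $n|\E f_{u,M}|\lesssim\lambda$ and $n\E f_{u,M}^2\le\lambda^2$. By Fact~\ref{f:sym}, it now suffices to show that w.h.p.
\[
Z_u:=\max_{M\in\cK_p}\sum_is_i\theta_{i,p}(u)\,m_i\lesssim\lambda\qquad\text{for all }\|u\|\le Kd.
\]
We condition on an incoherent sample that satisfies \eqref{eq:heavy}. Only the signs $s_i$ remain random, and $\gamma^2B\le C\Lambda^6$.

\emph{The expectation of $Z_u$.} Let $q=\lfloor p/3\rfloor\ge p/5$ and $q'=p-2q\ge p/3$. Put
\[
A_i=g_i^{\otimes q}(g_i^{\otimes q})^\top,\qquad a=a_1\otimes\cdots\otimes a_q,\qquad b=a_{q+1}\otimes\cdots\otimes a_{2q}.
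\]
We have $A_i^2\preceq A_i$. Also $\|\sum_iA_i\|\le B$, because entrywise multiplication by a positive semi-definite matrix with diagonal at most one does not increase the norm of a Gram matrix. Apply Cauchy--Schwarz to remove $a_{2q+1}\otimes\cdots\otimes a_p$:
\[
\Big(\sum_is_i\theta_{i,p}m_i\Big)^2\le\pE\Big\|\sum_is_i\theta_{i,p}(a^\top A_ib)\,g_i^{\otimes q'}\Big\|^2\le\gamma^2\sum_i\pE(a^\top A_ib)^2+\|T\|,
\]
where
\[
T=\sum_{i\ne j}s_is_jc_{ij}\,A_i\otimes A_j,\qquad c_{ij}=\theta_{i,p}\theta_{j,p}\ip{g_i}{g_j}^{q'},\qquad|c_{ij}|\le\gamma^2\kappa^{q'}.
\]
The last step uses that the off-diagonal terms sum to $\pE(a\otimes a)^\top T(b\otimes b)\le\|T\|$.

For the diagonal terms, write $(y_1\cdots y_{2q})^2=y_1\cdot y_1y_2^2\cdots y_{2q}^2$. By Cauchy--Schwarz, $\pE(a^\top A_ib)^2$ is at most the geometric mean of a $1$-form and a $(4q-1)$-form at $g_i$. Since $4q-1\ge3q$, Lemma~\ref{lem:forms} gives
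\[
\gamma^2\sum_i\pE(a^\top A_ib)^2\le\sqrt{\gamma^2B}\,\sqrt{\gamma^2+\gamma^2n\kappa^{3q}}\lesssim\gamma+D^{-q/10}\le2\lambda^2.
\]

To bound $T$, we use Fact~\ref{f:kh}. The decoupled sum is $\sum_is_iA_i\otimes T_i$, where $T_i=\sum_{j\ne i}s_j'c_{ij}A_j$. The Khintchine inequality for the block diagonal matrix with blocks $T_i$ gives $\E\max_i\|T_i\|\le C\gamma^2\kappa^{q'}\sqrt{B\ell}$. Since $\|\sum_iA_i^2\otimes T_i^2\|\le B\max_i\|T_i\|^2$, a second application gives
\[
\E\|T\|\le C\gamma^2B\kappa^{q'}\ell\lesssim\lambda^2.
\]
Both bounds are uniform in $M$, so $\E Z_u\lesssim\lambda$.

\emph{Uniformity in $u$.} Let $\omega=\lambda\tau^2/d^2+\lambda^{-3}\kappa^k\le C\lambda\ell^2/d^2$. By \eqref{eq:dom}, \eqref{eq:heavy} and Lemma~\ref{lem:forms}, every $M\in\cK_p$ satisfies
\begin{align*}
\gamma\sum_i(|m_i|-\omega)_+&\le\gamma\lambda\sum_i\big(Q_1(g_i)-\tau^2/d^2\big)_++\gamma\lambda^{-3}\sum_i\big(Q_k(g_i)-\kappa^k\big)_+\\
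&\le C\gamma\lambda\sqrt n/d+\gamma\lambda^{-3}\lesssim\lambda.
\end{align*}
Define $Z_u'$ like $Z_u$, but with each $m_i$ clipped to $[-\omega,\omega]$. Then $|Z_u-Z_u'|\lesssim\lambda$. Changing one sign changes $Z_u'$ by at most $2\gamma\omega$. By McDiarmid's inequality, with probability $1-e^{-CD\ell}$,
\[
Z_u'\le\E Z_u'+\gamma\omega\sqrt{2CnD\ell}\lesssim\lambda.
\]
Finally, $Z_u$ is $n$-Lipschitz in $u$. By \eqref{eq:P}, the ball of radius $Kd$ has a $(\lambda/n)$-net of size $e^{O(D\ell)}$. A union bound over this net proves \eqref{eq:goal}. \qed

\end{document}
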